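# Nearly tight bounds on the lifetime of deep convolutional rectifier networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomly initialized ReLU network that is too deep maps every input to zero and cannot be trained. For convolutional networks with $N$ channels and $M\times M$ filters, symmetry arguments place the depth at which this happens between $2^{N}$ and $2^{N^2M^2}$. We show how far these bounds can be improved under He initialization. First, the depth is at most $\exp(CN\log^6M)$, whatever the size of the images. Second, it is at least $\exp(cN\log^2M)$ on images as large as the receptive field. The best exponent valid for all image sizes is therefore linear in the number of channels and polylogarithmic in the filter size. The upper bound comes from a long sequence of small perturbations that collapses all images at once. The lower bound comes from the positive zeros of a random polynomial. As a consequence, the fully-connected lower bound is not asymptotically tight for convolutional networks, even with $3\times3$ filters.

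**Keywords:** ReLU networks, convolutional networks, neuron death, Gaussian processes, random polynomials

## 1 Introduction

A network can only be trained if some input survives its initialization. It is therefore useful to know, before any experiment, how much depth an architecture can support. This paper treats the question for convolutional networks.

Lu et al. [1] proved that fully-connected networks of bounded width eventually die. Rister and Rubin [2] bounded the probability that a network of width $n$ and depth $k$ is alive by $(1-2^{-n})^k$ from below and $(1-2^{-n^2-n})^{k-1}$ from above, and argued that the lower bound is asymptotically tight. For convolutional networks on $d\times d$ images they stated, without proof,

$$(1-2^{-N})^k\le P(d,N,M,k)\le\big(1-2^{-N(M^2+1)}\big)^{k-1},\tag{1}$$

and suggested that their other results carry over. Their argument for the upper bound waits for a layer with no positive parameter. A convolutional layer has $N^2M^2$ weights, so the exponent this argument gives is quadratic in $N$. Indeed, the right side of (1) fails at $k=2$, as we show in section 5.

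The convolutional case has a difficulty of its own. The number of inputs that influence one output pixel grows with the depth, while the number of weights per layer stays fixed. Mean field theory [3] follows fixed inputs as $N\to\infty$, so it does not control all images at once. We know of no earlier bound, uniform in $d$, that improves either of the exponents $N$ and $N^2M^2$.

In this work we show that the correct exponent lies between $cN\log^2M$ and $CN\log^6M$. Several ingredients come from elsewhere. That biases make a deep network contract is familiar from mean field theory [3, 4], and we obtain a similar effect by tilting the weights. Our stability lemma adapts an idea of Allen-Zhu, Li and Song [5], who treat the neurons that change sign as a sparse perturbation. We compute norms of convolutions by Fourier transform, as in [6]. The probability that a random polynomial has no real zero was studied by Dembo et al. [7], and we need only a crude two-variable estimate of that kind.

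Our contributions are:

1. an upper bound on survival whose exponent is linear in $N$ and polylogarithmic in $M$,
2. a lower bound showing that this exponent is optimal up to a power of $\log M$, and
3. examples showing that the upper bound needs more than two layers, and does not follow from symmetry and independence alone.

## 2 Preliminary definitions

Let $M=2r+1\ge3$, $K=\{-r,\dots,r\}^2$ and $\lambda=\log M$. The domain is $\Omega=\{1,\dots,d\}^2$ with $d\ge M$, or $\Omega=\mathbb Z^2$ if $d=\infty$. An **image** is a map $x:\Omega\to\mathbb R^N$, extended by zero outside $\Omega$. Its values are **pixels**, and $x[p]=(x(p+u))_{u\in K}$ is its **patch** at $p$. A **layer** with weights $W\in\mathbb R^{N\times NM^2}$ computes

$$x'(p)=\phi(Wx[p]),\qquad p\in\Omega,$$

where $\phi=\max\{\cdot,0\}$ acts element-wise. As in He initialization [8], the biases are zero and the weights are IID centered Gaussians. Their variance has no effect on death, and we take it to be $2/N$.

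A network is **alive** if some input has a nonzero output, and $P(d,N,M,k)$ is the probability of this at depth $k$. Unpadded convolutions with nonempty output have survival probability exactly $P(\infty,N,M,k)$. Circular padding gives at most this value. Restricting the input set can only decrease these probabilities.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathbf e=N^{-1/2}(1,\dots,1)$. The letters $c,C$ denote positive absolute constants that may change from line to line, and "large" means larger than an absolute constant.

A **cone** is a set closed under nonnegative scaling. Given a cone $\mathcal C\subseteq\mathbb R^N$ and some layers, the **output cone** consists of all output pixels of all images with pixels in $\mathcal C$. The **Gaussian width** of a set $S$ is $w(S)=\mathbb E\sup_{v\in S}\langle g,v\rangle$, with $g$ standard Gaussian. For a cone $\mathcal C\subseteq\mathbb R^N_+$, put

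$$\omega(\mathcal C)=w(\{v\in\mathcal C:\langle\mathbf e,v\rangle\le1\}).$$

We use the following standard facts [9].

* **Concentration.** A 1-Lipschitz function of $g$ exceeds its mean by $\tau$ with probability at most $e^{-\tau^2/2}$. Outside this probability, an $n_1\times n_2$ standard Gaussian matrix has norm at most $\sqrt{n_1}+\sqrt{n_2}+\tau$. A union of $n$ sets of width at most $w$ and radius at most $R$ has width at most $w+R\sqrt{2\log n}$.
* **Slepian.** For a centered Gaussian vector with unit variances, the probability that all coordinates are nonpositive is nondecreasing in the correlations.
* **Sudakov–Fernique.** The expected supremum of a centered Gaussian process is nondecreasing in the variances of its increments.
* **Dudley.** If $S$ is covered by $e^{H(\eta)}$ balls of radius $\eta$ for each $\eta$, then $w(S)\le C\int_0^\infty\sqrt{H(\eta)}\,d\eta$.
* **Bernstein.** An average of $N$ IID variables of bounded subexponential norm deviates from its mean by $\eta\le1$ with probability at most $2e^{-c\eta^2N}$.
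* **Symmetrization and contraction.** For independent standard Gaussian vectors $g_1,\dots,g_N$, we have $\mathbb E\sup_{v\in S}\sum_i\big(\mathbb E\phi(\langle g_i,v\rangle)-\phi(\langle g_i,v\rangle)\big)\le2\sqrt N\,w(S)$.

We also use Theorem 1.4 of Liaw et al. [10]. If $A$ has $N$ independent rows with identity second moment matrix and bounded subgaussian norm, and $S$ is bounded, then with probability at least $1-e^{-\tau^2}$,

$$\sup_{v\in S}\big||Av|-\sqrt N|v|\big|\le C\big(w(S)+\tau\sup_{v\in S}|v|\big).\tag{2}$$

Finally, let $\mathbb P$ be the law of the weights and $\mathbb Q\ll\mathbb P$ another law. By Cauchy–Schwarz,

$$\mathbb P(E)\ge\mathbb Q(E)^2\big/\,\mathbb E_{\mathbb P}(d\mathbb Q/d\mathbb P)^2.\tag{3}$$

The denominator is multiplicative over independent coordinates. Shifting a standard Gaussian coordinate by $\mu$ contributes $e^{\mu^2}$. Multiplying its variance by $1+\alpha$, with $0\le\alpha\le1/2$, contributes $(1-\alpha^2)^{-1/2}\le e^{\alpha^2}$.

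## 3 Upper bound

**Theorem 3.1.** *For all $N,k\ge1$, odd $M\ge3$ and $M\le d\le\infty$,*

$$P(d,N,M,k)\le2\big(1-e^{-CN\log^6M}\big)^k.$$

We construct a run of layers that kills every image and has probability at least $e^{-CN\lambda^6}$. It uses two kinds of layers. A strongly tilted layer contracts the set of images by a constant factor, at a cost proportional to $N$ in log-probability. Using only these would take about $\log N$ layers and give the exponent $N\log N$. A weakly tilted layer contracts by a factor $1-c\alpha$ at a cost proportional to $N\alpha^2$. Many such layers give a large contraction cheaply, but only once the pixels are already close to a small finite set. We therefore begin with strong layers, continue with weak ones, and finish with strong ones.

### 3.1 A smoothing kernel

Let $a_1(i)=(r+1+i)^{-1/2}+(r+1-i)^{-1/2}$ for $|i|\le r$. Put $a(u)=a_1(u_1)a_1(u_2)$ on $K$, and $a=0$ elsewhere. Then $a_1\ge2/\sqrt M$ and $|a|\le8\lambda$. Define symmetric matrices indexed by $\Omega$:

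$$U(p,q)=1_K(q-p),\qquad V(p,q)=1_{K+K}(q-p),\qquad T(p,q)=a(q-p).$$

**Lemma 3.2.** *For $o,q\in\Omega$ and $j\ge1$,*

$$4U^2(o,q)\ge(1_K*1_K)(q-o),\qquad T^2(o,q)\ge V(o,q),\tag{4}$$

$$\sqrt{U^j(o,q)}\le M\,T^j(o,q),\qquad\Big(\sum_pU^j(o,p)T(p,q)^2\Big)^{1/2}\le|a|\,T^{j+1}(o,q).\tag{5}$$

*Proof.* The inequalities (4) factor over the two coordinates, so consider one coordinate, with $|o-q|\le2r$. The interval $I=[o-r,o+r]\cap[q-r,q+r]$ is centered between $o$ and $q$ and has at most $d$ points. Hence at least half of it lies in the domain, which gives the first inequality.

If $|o-q|\ge r$, all of $I$ lies between $o$ and $q$, and $a_1(p-o)a_1(q-p)\ge1/|I|$ on $I$. Otherwise at least $M/4$ points of $I$ lie in the domain, and each product is at least $4/M$. This gives the second inequality.

Call $f$ admissible if it is a nonnegative combination of indicators of rectangles in $\Omega$ with both sides at least $r+1$. We claim that $T\sqrt f\ge\sqrt{Uf}$ for admissible $f$. Consider first a single rectangle. If one of its sides meets a window $[p-r,p+r]$ in a nonempty interval $J$, then $J$ contains an endpoint of the window or $|J|\ge r+1$. In both cases $\sum_{i\in J}a_1(i-p)\ge\sqrt{|J|}$, so the claim holds. It extends to all admissible $f$ because $f\mapsto(T\sqrt f)^2$ is homogeneous and superadditive, by the reverse Minkowski inequality.

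The columns of $U$ and $V$ are admissible, and hence so are those of $U^{j-1}V$. Starting from $T^2\ge V$, induction gives

$$T^{j+1}(o,q)\ge\sqrt{(U^{j-1}V)(o,q)}.$$

Now (5) follows from the entrywise bounds $U\le MT$, $U^2\le M^2V$ and $\sum_pU(o,p)T(p,q)^2\le|a|^2V(o,q)$. ∎

### 3.2 Strongly tilted layers

Let $\kappa=C_0\lambda^{3/2}$, with $C_0$ large.

**Lemma 3.3.** *With probability at least $e^{-CN}$, a random weight matrix $G$ has the following properties. For all $o\in\Omega$ and all images $x$,*

$$\sum_pU(o,p)|Gx[p]|^2\le\kappa^2\sum_qU^2(o,q)|x(q)|^2,\tag{6}$$

$$\Big|\sum_pT(o,p)\langle\mathbf e,Gx[p]\rangle\Big|\le\kappa\sum_qV(o,q)\langle\mathbf e,x(q)\rangle\quad\text{if }x\ge0.\tag{7}$$

*For all $X\in\mathbb R^{NM^2}$,*

$$|X|\le4\langle\mathbf e,\phi(GX)\rangle+CM\|X\|_1/\sqrt N.\tag{8}$$

*Proof.* Write $G=(G_u)_{u\in K}$ in $N\times N$ blocks.

For (6), translate $o$ to the origin. On $K+K$, let $h(q)=(1_K*1_K)(q)=(M-|q_1|)(M-|q_2|)$. Split $K+K$ into $O(\lambda^2)$ classes according to the signs of $q_1,q_2$ and the dyadic ranges of the two factors of $h$. A class reaches the outputs in $K$ only through offsets $u$ in a corner rectangle $R\subseteq K$, where $|R|\le4h(q)$ for every $q$ in the class.

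The convolution with offsets restricted to $R$ has norm $\sup_\vartheta\|\sum_{u\in R}G_ue^{iu\cdot\vartheta}\|$ on $\ell_2(\mathbb Z^2)$. The derivative of a trigonometric polynomial of degree $r$ is at most $r$ times its maximum modulus, so this supremum is at most twice the maximum over a grid of $CM^2$ points. At each point, the real and imaginary parts are Gaussian matrices with IID entries of variance at most $2|R|/N$. Outside probability $e^{-10N}$, all these norms are therefore at most $C\sqrt{\lambda|R|}$. Summing over the classes by Cauchy–Schwarz bounds the left side of (6) by $C\lambda^3\sum_qh(q)|x(q)|^2$. Now apply (4).

By the triangle inequality, it suffices to check (7) for a unit impulse in channel $i$ at position $q$, with $V(o,q)=1$. The requirement is that a Gaussian variable of variance at most $2|a|^2$ have modulus at most $\kappa$. For fixed $i$ there are at most $CM^6$ such variables, one for each offset $q-o$ and each rectangle $(\Omega-o)\cap K$. For large $C_0$, they all obey the bound with probability at least $e^{-1/200}$. Different channels use different columns of $G$, so (7) has probability at least $e^{-N/200}$.

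For (8), it suffices to treat $S=\{X:|X|=1,\ \|X\|_1\le\sqrt N/(C_1M)\}$. Splitting the coordinates of $g$ at the level $\tau=M\sqrt{C_1}$ gives

$$w(S)\le\frac{\tau\sqrt N}{C_1M}+\frac{M\sqrt{3N}}{\tau}\le3\sqrt{N/C_1}.$$

For a unit vector $X$, the mean of $\langle\mathbf e,\phi(GX)\rangle$ is $\pi^{-1/2}>0.56$. By symmetrization and contraction, its infimum over $S$ has mean at least $1/2$ when $C_1$ is large. The infimum is 1-Lipschitz in $G$, so it is at least $1/4$ outside probability $e^{-N/64}$.

Altogether the probability is at least $e^{-N/200}-e^{-N/64}-e^{-10N}\ge e^{-CN}$. ∎

Call a layer **strong** if $W=G+8\kappa\,\mathbf e\,(a\otimes\mathbf e)^\top$, with $G$ as in lemma 3.3. By (3), a random layer is strong with probability at least

$$\exp(-CN-32N\kappa^2|a|^2)\ge\exp(-CN\lambda^5).\tag{9}$$

Let $x_0\ge0$ pass through $L$ strong layers, giving images $x_1,\dots,x_L$, and put $s_\ell(p)=\langle\mathbf e,x_\ell(p)\rangle$. Then

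$$x_{\ell+1}(p)=\phi\big(G_{\ell+1}x_\ell[p]+8\kappa\,(Ts_\ell)(p)\,\mathbf e\big).$$

Since $\phi(y)\ge y$, inequalities (7) and (4) give $Ts_{\ell+1}\ge7\kappa\,T^2s_\ell$. Fix $o\in\Omega$, and let $X=x_L[o]$ and $Z=\langle a\otimes\mathbf e,X\rangle=(Ts_L)(o)$. Iterating,

$$Z\ge(7\kappa)^j\,(T^{j+1}s_{L-j})(o),\qquad0\le j\le L.\tag{10}$$

Define the vectors

$$\Phi_j=8\kappa^j\big(\sqrt{U^j(o,p)}\,(Ts_{L-j})(p)\big)_p\quad(1\le j\le L),\qquad\Phi_{L+1}=\kappa^L\big(\sqrt{U^{L+1}(o,p)}\,x_0(p)\big)_p.$$

In the seminorms $\|x\|_{(j)}^2=\sum_pU^j(o,p)|x(p)|^2$, inequality (6) says that convolution by $G$ has norm at most $\kappa$ from $\|\cdot\|_{(j+1)}$ to $\|\cdot\|_{(j)}$. Also $|X|=\|x_L\|_{(1)}$, and $\phi$ is 1-Lipschitz. Unwinding the layers, any two inputs satisfy

$$|X-X'|\le\sum_{j=1}^{L+1}|\Phi_j-\Phi'_j|.\tag{11}$$

Put $n_j=(j+1)^2M^2$. When $Z\le1$, inequalities (5) and (10) give three facts.

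* **(F1)** For $j\le L$, the vector $\Phi_j$ has at most $n_j$ coordinates. It lies in the convex hull of $0$ and at most $n_j$ fixed vectors of norm at most $8|a|7^{-j}$. To see this, expand $s_{L-j}$ into point masses.
* **(F2)** The vector $\Phi_{L+1}$ has at most $n_L$ blocks. Each is a nonnegative multiple $v$ of an input pixel, with $\langle\mathbf e,v\rangle\le M7^{-L}$.
* **(F3)** We have $|\Phi_{L+1}|\le CM^37^{-L}$. Indeed, $|\Phi_{L+1}|\le\kappa^LM\sum_pT^L(o,p)|x_0[p]|$. Since $x_1(p)\ge\phi(G_1x_0[p])$, inequality (8) gives $|x_0[p]|\le4s_1(p)+CM^2(Ts_0)(p)$. Now use (10) with $j=L-1$ and $j=L$.

For inputs with pixels in a given cone, the set of possible patches $X$ depends on $o$ only through the part of $\Omega-o$ in $[-(L+1)r,(L+1)r]^2$. There are at most $n_L^2$ such **position types**.

**Lemma 3.4.** *Let $\mathcal C\subseteq\mathbb R_+^N$ be a cone with $\omega(\mathcal C)\le M^B$. With probability at least $\exp(-C_BN\lambda^6)$, a run of $O_B(\lambda)$ random layers kills all images with pixels in $\mathcal C$.*

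*Proof.* Require the first $L=O_B(\lambda)$ layers to be strong. By (11) and Cauchy–Schwarz, $|X-X'|^2\le\sum_j2^j|\Phi_j-\Phi_j'|^2$. By Sudakov–Fernique, (F1) and (F2), the patches of one position type with $Z\le1$ have width at most

$$C\lambda\sum_{j\le L}2^{j/2}7^{-j}\sqrt{\log n_j}+2^{(L+1)/2}7^{-L}n_LM^{B+1}\le C\lambda^{3/2},$$

for a suitable choice of $L$. A set containing $0$ has radius at most $\sqrt{2\pi}$ times its width. Hence the union over all types has width at most $w_0=C_B\lambda^2$.

By Markov's inequality and homogeneity, with probability at least $1/2$ every patch satisfies

$$\langle g-2w_0\,a\otimes\mathbf e,\ X\rangle\le0.$$

By (3), an unshifted row of the next layer is nonpositive on all patches with probability at least $\frac14\exp(-4w_0^2|a|^2)\ge\exp(-C_B\lambda^6)$. Multiply over the $N$ rows, and use (9) for the strong layers. ∎

Call a cone **$t$-simple** if there is a nonempty set $\mathcal F$ of at most $e^{t^5}$ unit vectors such that each unit vector of the cone is within $t^{-50}$ of $\mathcal F$. In the next three lemmas, $t$ is a large integer with

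$$t\ge M^6,\qquad N\ge t^{50}.\tag{12}$$

**Lemma 3.5.** *With probability at least $\exp(-CN\lambda^5\log t)$, a run of $O(\log t)$ random layers maps $\mathbb R^N$ to a $t$-simple output cone.*

*Proof.* One layer makes the images nonnegative. Require the next $L=O(\log t)$ layers to be strong. A unit patch has $Z\le|a|$, so by (F3) we can choose $L$ such that $|\Phi_{L+1}|\le t^{-52}/4$. By (F1), the vector $(\Phi_1,\dots,\Phi_L)$ lies in a ball of radius $C\lambda^2$ and dimension at most $Ln_L$.

Partition this ball into cells of diameter $t^{-52}/(2L)$. Choose one unit patch for each position type and each occupied cell. By (11), the chosen patches form a $t^{-52}$-net of all unit patches. The logarithm of their number is at most $CM^2\log^4t\le t$.

With probability at least $1/2$, one more layer has $\|W\|\le CM$ and $|\phi(WX)|\ge1/2$ for every $X$ in the net, by Bernstein's inequality and a union bound. The normalized vectors $\phi(WX)$ then approximate all unit output pixels within $CMt^{-52}\le t^{-50}$. ∎

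### 3.3 Weakly tilted layers

Neighboring pixels may have very different magnitudes. We handle this by treating their relative magnitudes as external controls, over which we later take a union bound.

For $0\le\ell\le t$, let $\Lambda_\ell=\{p\in\mathbb Z^2:\|p\|_\infty\le(t-\ell)r\}$, so that $|\Lambda_\ell|\le t^3$. Let $\Gamma_\ell=[G_\ell\ H_\ell]$ be independent matrices with IID $\mathcal N(0,2/N)$ entries, where $G_\ell$ is $N\times NM^2$ and $H_\ell$ is $N\times M^2$.

A **trajectory** is specified by unit vectors $v_0(p)$ for $p\in\Lambda_0$, together with **controls**. These are unit vectors $(\rho_\ell(p),\beta_\ell(p))\in\mathbb R^K\times\mathbb R^K$, for $1\le\ell\le t$ and $p\in\Lambda_\ell$. The trajectory evolves by

$$Y_\ell(p)=\big((\rho_{\ell,u}(p)\,v_{\ell-1}(p+u))_{u\in K},\ \beta_\ell(p)\big),\qquad v_\ell(p)=\phi(\Gamma_\ell Y_\ell(p)).$$

Put $\theta_\ell=\max_p|\rho_\ell(p)|\le1$ and $\Theta_{j,\ell}=\theta_{j+1}\cdots\theta_\ell$.

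**Lemma 3.6.** *Fix the initial vectors and controls of a trajectory $\tilde v$. Outside probability $e^{-\sqrt N/2}$, the following hold for all $1\le\ell\le t$ and $p\in\Lambda_\ell$.*

1. *We have $\|\Gamma_\ell\|\le t$, $\ 0.99\le|\tilde v_\ell(p)|\le1.01$ and $\langle\mathbf e,\tilde v_\ell(p)\rangle\ge0.55$.*
2. *Every trajectory $v$ with the same controls and $\max_q|v_0(q)-\tilde v_0(q)|\le t^{-50}$ satisfies $|v_\ell(p)-\tilde v_\ell(p)|\le\Theta_{0,\ell}/t$.*

*Proof.* Each estimate about $\Gamma_\ell$ below is made conditionally on the earlier layers, and fails with probability at most $e^{-\sqrt N}$ by (12). There are at most $CNt^8$ estimates, so a union bound suffices.

We have $\|\Gamma_\ell\|\le CM\le t$. By Bernstein's inequality, $|\tilde v_\ell(p)|$ and $\sqrt\pi\langle\mathbf e,\tilde v_\ell(p)\rangle$ equal $|\tilde Y_\ell(p)|$ up to a factor $1\pm t^{-2}$. Moreover, $|\tilde Y_\ell(p)|^2$ is a convex combination of $1$ and the numbers $|\tilde v_{\ell-1}(p+u)|^2$. The first claim follows by induction.

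*Linear part.* Let $\tilde y=\Gamma_\ell\tilde Y_\ell(p)$, and let $D_\ell(p)$ be the diagonal indicator matrix of $\tilde y>0$. Define $J_{j,j}(p,q)=1_{p=q}I$, and for $\ell>j$,

$$Q_{j,\ell}(p,q)=\big(\rho_{\ell,u}(p)\,J_{j,\ell-1}(p+u,q)\big)_{u\in K},\qquad J_{j,\ell}(p,q)=D_\ell(p)\,G_\ell\,Q_{j,\ell}(p,q),$$

with the blocks of $Q$ stacked vertically. The rows of $\sqrt ND_\ell(p)G_\ell$ are independent and subgaussian. By sign symmetry, their second moment matrix is the identity. Apply (2) with $\tau=N^{1/4}$ to each column of $Q$, and to the image of the unit ball under $Q$. This gives

$$\|J\|_F\le(1+t^{-2})\|Q\|_F,\qquad\|J\|\le(1+t^{-2})\|Q\|+C\|Q\|_F/\sqrt N.$$

In either norm, $Q_{j,\ell}$ is at most $\theta_\ell$ times the largest $J_{j,\ell-1}$. By induction, the Frobenius norms are at most $2\sqrt N\,\Theta_{j,\ell}$, and then

$$\|J_{j,\ell}(p,q)\|,\ \|Q_{j,\ell}(p,q)\|\le Ct\,\Theta_{j,\ell}\le t^2\,\Theta_{j,\ell}.\tag{13}$$

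*Sparse vectors.* Let $\delta=t^{-21}$, and call a vector sparse if it has at most $\delta N$ nonzero entries. For fixed unit vectors $y,z$, the variable $\langle y,G_\ell Qz\rangle$ is Gaussian with variance at most $2\|Q\|^2/N$. A union bound over supports and their $1/4$-nets gives, for all sparse unit vectors $y,z$,

$$\langle y,G_\ell Q_{j,\ell}(p,q)z\rangle\le C\sqrt{\delta\log(1/\delta)}\,\|Q_{j,\ell}(p,q)\|\le t^{-7}\,\Theta_{j,\ell}.\tag{14}$$

Each coordinate of $\tilde y$ has modulus at most $\delta/(4\sqrt N)$ with probability less than $\delta/4$. By a Chernoff bound, at most $\delta N/2$ coordinates are this small.

*Nonlinear part.* The rest of the proof is deterministic. Put $\varepsilon=t^{-50}$ and $z_0=v_0-\tilde v_0$. For $\ell\ge1$, let $\zeta=\Gamma_\ell(Y_\ell(p)-\tilde Y_\ell(p))$ and

$$z_\ell(p)=\phi(\tilde y+\zeta)-\phi(\tilde y)-D_\ell(p)\zeta.$$

The $i$th entry of $z_\ell(p)$ has modulus at most $|\zeta_i|$, and vanishes if $|\zeta_i|<|\tilde y_i|$. By linearity,

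$$v_\ell(p)-\tilde v_\ell(p)=\sum_{j\le\ell}\sum_qJ_{j,\ell}(p,q)z_j(q),\qquad\zeta=\sum_{j<\ell}\sum_qG_\ell Q_{j,\ell}(p,q)z_j(q).\tag{15}$$

We show by induction that, for $j\ge1$, each $z_j(q)$ is sparse and has norm at most $2t^6\varepsilon\,\Theta_{0,j}$. Assume this for $j<\ell$. Then (13) and (15) give $|\zeta|\le2t^{13}\varepsilon$. So at most $64t^{-32}N\le\delta N/2$ entries of $\zeta$ exceed $\delta/(4\sqrt N)$ in modulus, and $z_\ell(p)$ is sparse.

Now restrict $\zeta$ to the support of $z_\ell(p)$. Using (13) for $j=0$ and (14) for $j\ge1$,

$$|z_\ell(p)|\le\big(t^6+t^4\cdot t^{-7}\cdot2t^6\big)\varepsilon\,\Theta_{0,\ell}\le2t^6\varepsilon\,\Theta_{0,\ell}.$$

This closes the induction. The first identity in (15) then gives $|v_\ell(p)-\tilde v_\ell(p)|\le4t^{12}\varepsilon\,\Theta_{0,\ell}\le\Theta_{0,\ell}/t$. ∎

**Lemma 3.7.** *Let $\mathcal C$ be $t$-simple and let $M^6\le\sigma\le t$. With probability at least $\frac14\exp(-4NM^2\sigma^{-1/3})$, the output cone $\mathcal C'$ after $t$ random layers is $t^2$-simple and satisfies*

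$$\omega(\mathcal C')\le C\sigma^5+2\sqrt N\,e^{-t^{1/3}/20}.$$

*Proof.* Let $\alpha_\ell=(\sigma+t-\ell)^{-2/3}$. Let $\mathbb Q$ be the law of the weights defined by

$$W_\ell X=G_\ell X+\sqrt{\alpha_\ell}\,H_\ell\big(\langle\mathbf e,X_u\rangle\big)_{u\in K}.$$

This multiplies the variance of each row by $1+\alpha_\ell$ in $M^2$ orthogonal directions. Since $\sum_\ell\alpha_\ell^2\le4\sigma^{-1/3}$, by (3) it suffices to prove the conclusion with $\mathbb Q$-probability $1/2$.

*Images as trajectories.* Take an input $x_0$ with pixels in $\mathcal C$, and translate the output position of interest to $0$. Write $x_0(p)=\mu_0(p)v_0(p)$ with $\mu_0(p)=|x_0(p)|$, choosing $v_0(p)\in\mathcal F$ when $x_0(p)=0$. Recursively, let $\mu_\ell(p)$ be the norm, and $(\rho_\ell(p),\beta_\ell(p))$ the direction, of

$$\Big(\big(\mu_{\ell-1}(p+u)\big)_u,\ \big(\sqrt{\alpha_\ell}\,\langle\mathbf e,x_{\ell-1}(p+u)\rangle\big)_u\Big).$$

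If this vector is zero, or $p$ is outside the domain, take instead $\mu_\ell(p)=0$, $\rho_\ell(p)=0$ and any unit vector $\beta_\ell(p)$. By homogeneity, $x_\ell(p)=\mu_\ell(p)v_\ell(p)$ throughout.

*Rounding.* Call a trajectory rounded if its initial vectors lie in $\mathcal F$ and its controls lie in a fixed minimal $e^{-t^2}$-net of the sphere. There are at most $e^{t^9}$ rounded trajectories. With probability at least $1/2$, lemma 3.6 holds for all of them, and every pair satisfies

$$|\tilde v_\ell(p)-\tilde v'_\ell(p)|\le(1+t^{-2})\,|\tilde Y_\ell(p)-\tilde Y'_\ell(p)|\quad\text{for all }\ell,p.\tag{16}$$

For (16), note that $(\phi(y)-\phi(y'))^2+(\phi(-y)-\phi(-y'))^2\le(y-y')^2$. By symmetry, $\mathbb E|\phi(\Gamma Y)-\phi(\Gamma Y')|^2\le|Y-Y'|^2$, and Bernstein's inequality with a union bound applies. We work on this event.

*Contraction.* Let $v$ come from an image, and let $\tilde v$ be its rounding. Let $v'$ have the initial vectors of $v$ and the controls of $\tilde v$. Lemma 3.6 applies to $v'$, so its vectors have norm at most $2$. The distances $E_\ell=\max_p|v_\ell(p)-v'_\ell(p)|$ satisfy $E_0=0$ and $E_\ell\le t(E_{\ell-1}+2e^{-t^2})$, so $E_\ell\le e^{-t}$. Hence

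$$|v_\ell(p)-\tilde v_\ell(p)|\le\Theta_{0,\ell}/t+e^{-t},$$

where $\Theta$ refers to $\tilde v$. In particular, $\langle\mathbf e,v_\ell(p)\rangle\ge1/2$ for $\ell\ge1$.

For $\ell\ge2$, the controls of $v$ therefore satisfy $|\beta|^2\ge\alpha_\ell|\rho|^2/4$, which gives $|\rho|\le(1+\alpha_\ell/4)^{-1/2}$. After rounding,

$$\theta_\ell\le e^{-\alpha_\ell/10}\qquad(2\le\ell\le t).\tag{17}$$

Let $\mathcal G$ be the set of endpoints $\tilde v_t(0)$ of rounded trajectories satisfying (17). Since $\alpha_\ell\ge(2t)^{-2/3}$, the vector $v_t(0)$ is within $e^{-t^{1/3}/20}$ of $\mathcal G$. Normalizing the vectors of $\mathcal G$ shows that $\mathcal C'$ is $t^2$-simple. Since $\langle\mathbf e,v_t(0)\rangle\ge1/2$, we also have

$$\omega(\mathcal C')\le2w(\mathcal G\cup\{0\})+2\sqrt N\,e^{-t^{1/3}/20}.$$

*Width of $\mathcal G$.* Take two rounded trajectories satisfying (17) whose controls differ by at most $\Delta$ in the last $j<t$ layers. By (16), their largest distance $E_\ell$ in layer $\ell$ obeys $E_\ell\le(1+t^{-2})(\theta_\ell E_{\ell-1}+2\Delta)$ in these layers. Thus their endpoints differ by at most

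$$6\exp\big(-j(\sigma+j)^{-2/3}/10\big)+4j\Delta.$$

Given $0<\eta\le1$, this is at most $\eta$ for $j=\lceil C\sigma\log^3(3/\eta)\rceil$ and $\Delta=\eta/(8j)$. The controls of the last $j$ layers have at most $2M^4j^3$ coordinates, so $\mathcal G$ is covered by $e^{j^9}$ balls of radius $\eta$. If this $j$ is at least $t$, the same bound follows from $|\mathcal G|\le e^{t^9}$. Dudley's inequality gives $w(\mathcal G\cup\{0\})\le C\sigma^{9/2}$. ∎

### 3.4 Proof of theorem 3.1

Fix a large absolute integer $B$, and put $t_1=M^B$. We claim that a run of $k_0\le C\lambda+N$ layers kills every image with probability at least $\gamma=e^{-CN\lambda^6}$.

Suppose first that $N<t_1^{50}$. After one layer the pixels lie in $\mathbb R_+^N$, and $\omega(\mathbb R^N_+)\le N\le M^{50B}$. Lemma 3.4 proves the claim.

Now suppose that $N\ge t_1^{50}$. Put $t_{i+1}=t_i^2$, and let $n$ be the first index with $t_n\ge\log^4N$. Then $t_n\le\max\{t_1,\log^8N\}$, so (12) holds for $t_1,\dots,t_n$. Apply the following steps to consecutive, independent groups of layers.

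1. Lemma 3.5 gives a $t_1$-simple cone, with probability at least $e^{-CN\lambda^6}$.
2. Apply lemma 3.7 with $t=\sigma=t_i$ for $i=1,\dots,n-1$, and then with $t=t_n$ and $\sigma=t_1$. Since $M^2\sum_it_i^{-1/3}\le C$ and $n\le N$, all these applications succeed with probability at least $e^{-CN}$. The final cone has $\omega\le Ct_1^5+C\le M^{6B}$.
3. Lemma 3.4 kills all images with pixels in this cone, with probability at least $e^{-CN\lambda^6}$.

The second step uses at most $2t_n\le N$ layers, so the claim is proved. Disjoint runs are independent, and we may assume $\gamma\le1/2$. Therefore

$$P(d,N,M,k)\le(1-\gamma)^{\lfloor k/k_0\rfloor}\le2(1-\gamma/k_0)^k.$$

The factor $k_0$ is absorbed by increasing $C$. ∎

## 4 Lower bound

A fully-connected neuron kills a given nonzero point with probability $1/2$. A convolutional neuron must be nonpositive at every position, which is less likely. Let

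$$f(z)=\sum_{u\in K}g_uz^u,\qquad\pi_M=\mathbb P\big(f(z)\le0\text{ for all }z\in(0,\infty)^2\big),$$

where $z^u=z_1^{u_1}z_2^{u_2}$ and the $g_u$ are independent standard Gaussians.

**Lemma 4.1.** *Let $x\ge0$ be a nonzero, finitely supported image on $\mathbb Z^2$. A random layer kills $x$ with probability at most $\pi_M^N$.*

*Proof.* The vector $\hat x(z)=\sum_px(p)z^{-p}$ is nonzero for every $z\in(0,\infty)^2$. One row $(w_u)_{u\in K}$ of the layer has response $y(p)=\sum_u\langle w_u,x(p+u)\rangle$. If $y\le0$ everywhere, then

$$F(z)=\sum_py(p)z^{-p}=\sum_uz^u\langle w_u,\hat x(z)\rangle\le0\quad\text{for all }z.$$

The correlation of $F(z)$ and $F(z')$ equals that of $f(z)$ and $f(z')$, which is positive, times the cosine of the angle between $\hat x(z)$ and $\hat x(z')$. So $F$ is at most as correlated as $f$. Apply Slepian's inequality on finite sets increasing to a dense set. This gives $\mathbb P(F\le0)\le\pi_M$, and the $N$ rows are independent. ∎

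**Lemma 4.2.** *We have $\pi_M\le\min\{2^{-4},\ e^{-c\log^2M}\}$.*

*Proof.* Let each of $z_1,z_2$ tend to $0$ or to $\infty$. This shows that $f\le0$ forces the four corner coefficients to be nonpositive, which gives the first bound.

For the second, let $n=1+\lfloor\log_4M\rfloor$. Evaluate $f$ at the points $(e^{-4^{-i}},e^{-4^{-j}})$ for $0\le i,j<n$, and normalize the values to have unit variance. The resulting vector $\xi$ has covariance $R\otimes R$, where

$$R_{ij}=\frac{S(4^{-i}+4^{-j})}{\sqrt{S(2\cdot4^{-i})\,S(2\cdot4^{-j})}},\qquad S(\tau)=\frac{1-e^{-\tau M}}{1-e^{-\tau}}.$$

For $2/M\le\tau\le2$ we have $0.8\le\tau S(\tau)\le2.4$. Hence $0\le R_{ij}\le6\cdot2^{-|i-j|}$, and $\|R\|\le18$.

The sum $\sum_{i,j}\phi(\xi_{ij})$ is thus an $18n$-Lipschitz function of a standard Gaussian vector, and its mean is $n^2/\sqrt{2\pi}$. By concentration, it vanishes with probability at most $e^{-cn^2}$. ∎

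**Theorem 4.3.** *If $d\ge k(M-1)+1$, then $P(d,N,M,k)\ge(1-\pi_M^N)^k$.*

*Proof.* Take a nonzero, nonnegative input supported on a central pixel. On $\mathbb Z^2$ its support grows by at most $r$ per layer in each direction, so it stays inside $\Omega$ for $k$ layers. Apply lemma 4.1 to each layer, conditionally on the earlier ones. ∎

## 5 Tightness of the bounds

### 5.1 Tightness in the channels and the filter size

For $d\ge k(M-1)+1$, and in particular for unpadded networks, sections 3 and 4 give

$$\big(1-e^{-cN\log^2M}\big)^k\le P(d,N,M,k)\le2\big(1-e^{-CN\log^6M}\big)^k.\tag{18}$$

Let $k^*$ be the first depth at which the network on $\mathbb Z^2$ is dead. Summing (18) over $k$ gives

$$cN\log^2M\le\log\mathbb E\,k^*\le CN\log^6M.$$

For each fixed filter size, the exponent is thus $\Theta(N)$. No bound that is uniform in $d$ can improve the exponent of theorem 3.1 by more than a factor $O(\log^4M)$.

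The lower bound in (1) is not asymptotically tight. Take $k=4^N$ and $d\ge k(M-1)+1$, and let $N\to\infty$. Then $(1-2^{-N})^k\to0$, while $P\ge(1-2^{-4N})^k\to1$.

### 5.2 Tightness of parameter counting for $k=2$

**Lemma 5.1.** *If $d\ge2M-1$, then $P(d,N,M,2)=1-2^{-N^2M^2}$.*

*Proof.* Translate the domain so that it contains $K+K$. The block of the first layer at offset $(r,r)$ is invertible almost surely. Given any targets $y(p)$, we can then solve $Wx[p]=y(p)$ for $p\in K$ in lexicographic order by choosing $x(p+(r,r))$. Each choice leaves the earlier equations intact. So every nonnegative patch occurs after one layer. The second layer kills all of them exactly when it has no positive weight. ∎

For $N\ge2$, this value exceeds the right side of (1). The lemma also explains the prefactor in theorem 3.1: a bound of the form $(1-\gamma)^{k-1}$ for all $k$ requires $\gamma\le2^{-N^2M^2}$.

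### 5.3 The limit of symmetry arguments

Suppose the weights are independent centered Gaussians, but those at offset $u$ have standard deviation $R^{-|u|^2}$. The proofs of lemma 4.1 and theorem 4.3 apply unchanged, with

$$f(z)=\sum_ug_uR^{-|u|^2}z^u.$$

At the point $z=(R^{2u_1},R^{2u_2})$, we have $R^{-|u|^2}f(z)=\sum_{u'}g_{u'}R^{-|u'-u|^2}$, which tends to $g_u$ as $R\to\infty$. The limit superior of $\mathbb P(f\le0)$ is therefore at most $2^{-M^2}$. For every $M$ and $\varepsilon>0$, a sufficiently large $R$ gives

$$P(\infty,N,M,k)\ge\big(1-2^{-N(M^2-\varepsilon)}\big)^k\quad\text{for all }N,k.$$

An argument using only symmetry and independence thus cannot bring the exponent below $NM^2$.

## 6 Implications for network design

Suppose we want an unpadded network of large depth $k$ to be alive with probability at least $1/2$. The lower bound in (1) prescribes about $\log_2k$ channels, regardless of the filters. Parameter counting shows only that about $\sqrt{\log_2k}/M$ channels are necessary. By (18), the least sufficient number of channels $N^*$ satisfies

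$$\frac{c\log k}{\log^6M}\le N^*\le\Big\lceil\frac{C\log k}{\log^2M}\Big\rceil.$$

For fixed filters, logarithmic growth of the channel count is therefore both necessary and sufficient. With $3\times3$ filters, $\lceil\frac14\log_2(2k)\rceil$ channels suffice.

Large filters can also replace channels, though at a high price in parameters. A single channel suffices when $M\ge\exp(C\log^{1/2}k)$, and does not when $M\le\exp(c\log^{1/6}k)$. These statements concern survival of the network, which is necessary for training but does not guarantee it.

## 7 Conclusions

On large images, a He-initialized convolutional network dies at a depth that is exponential in the number of channels and quasi-polynomial in the filter size. It lives much longer than the neuron count suggests, and dies much sooner than the parameter count allows.

We have not determined the power of $\log M$, which lies between $2$ and $6$. Our results assume Gaussian weights, zero biases and unit stride. The lower bound also needs images as large as the receptive field, so the dependence on $M$ for small padded images remains open.
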